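# A Cut Argument for the Convergence of Constant-Temperature Simulated Annealing with Noisy Function Values

Claude

*Autonomous unpublished manuscript*

Alrefaei and Andradóttir (1999) showed that simulated annealing at a fixed temperature identifies a global minimizer almost surely when the reported solution is the state with the largest normalized visit count. Their theorem assumes a finite connected neighborhood graph, symmetric proposal weights, and fresh samples whose size tends to infinity. We give a short, self-contained proof under the same assumptions. It combines a second moment estimate with the observation that a path leaves a set at most once more than it enters it. It uses no stationary distribution, aperiodicity, or ergodic theorem for Markov chains. For independent, identically distributed, integrable observations, the argument also gives an exponentially small error probability once the sample size exceeds a problem-dependent constant. For such observations we also prove that their second algorithm, which reports the best sample average, converges for arbitrary sample sizes. Finally, we recover their steady-state result for the first algorithm, and show by example that the one for the second needs an additional hypothesis.

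(*Simulated Annealing; Simulation Optimization; Almost Sure Convergence; Cut Balance*)

## 1. Introduction

Suppose that the best of finitely many system designs must be chosen, and that the performance of a design can be observed only through a noisy experiment such as a simulation. The task is to solve

$$\min_{x\in\mathcal S} f(x),\qquad f(x)=E[H(x)], \tag{1}$$

where $\mathcal S$ is the set of designs and $H(x)$ is an integrable random variable that can be sampled. We write $f^*$ for the minimum value and $\mathcal S^*$ for the set of minimizers.

Simulated annealing (Kirkpatrick et al. 1983, Černý 1985) walks on $\mathcal S$ and accepts uphill moves with a probability governed by a temperature. In the classical theory the temperature decreases to zero, so that the walk itself concentrates on $\mathcal S^*$ (Hajek 1988). Gelfand and Mitter (1989), Fox and Heine (1995), and Gutjahr and Pflug (1996) extend this theory to noisy function values.

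Alrefaei and Andradóttir (1999) hold the temperature fixed and read the solution off the history of the walk. Their main result (their Theorem 4) says that the state with the largest normalized visit count is eventually optimal, almost surely. They show that the transition matrices converge to an irreducible and aperiodic limit, and they take its stationary distribution from Mitra et al. (1986). They then apply an ergodic theorem for nonhomogeneous Markov chains (Andradóttir 1995, Lemma 3.1), which carries most of the difficulty.

The shortest other route known to us goes through the martingale approach to that ergodic theorem, found in Yang (1998). In the version of Wang and Yang (2016), one first shows that the empirical distribution is nearly invariant under the limiting matrix. One then iterates this relation and invokes the Cesàro convergence of the powers of an irreducible matrix. Alternatively, one can solve a Poisson equation, as in adaptive Monte Carlo (see Laitinen and Vihola 2024). In either case the stationary distribution must still be identified. Related pathwise bounds on visit counts are obtained by Holroyd and Propp (2010, Theorem 3) from hitting probabilities, and by Ding and Anantharam (2026, Lemma 4.6), who pass from edge counts to visit counts through a Poisson equation.

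Balancing the flow across a cut is a classical device for chains in equilibrium (Kelly 1979). Connors and Kumar (1988) brought it to annealing with decreasing temperature, where they balance orders of recurrence across cuts. Hannig et al. (2006) also study visit frequencies of annealing chains by elementary sample path methods.

Our proof keeps the first, elementary step of the martingale route and replaces all the later steps by one inequality. At a fixed time we rescale the visit counts and cut the state space along a level set of the rescaled counts. Every edge of this cut predicts a net flow in the same direction, while the actual net flow is at most one. The rescaled counts must therefore be nearly equal, and the theorem follows. The ingredients are known, and our contribution is this way of combining them. The shortcut relies on the symmetry of the proposal weights, so it does not replace the general ergodic theorems cited above.

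The main theorem is proved in §2. The algorithm that reports the best sample average is treated in §3, and transient and steady-state simulation in §4. We conclude in §5.

## 2. Reporting the Most Visited State

The following definition and assumptions are those of Alrefaei and Andradóttir (1999), except that we do not need $\mathcal S^*\ne\mathcal S$.

**DEFINITION 1.** Each $x\in\mathcal S$ has a set of neighbors $N(x)\subset\mathcal S\setminus\{x\}$.

**ASSUMPTION 1.** *Any state can be reached from any other by finitely many steps from a state to one of its neighbors.*

**ASSUMPTION 2.** *The weights $R'(x,y)\ge0$ are symmetric in $x$ and $y$, and $R'(x,y)>0$ exactly when $y\in N(x)$.*

**ASSUMPTION 3.** *The number of states $n=|\mathcal S|$ satisfies $2\le n<\infty$.*

**ASSUMPTION 4.** *The temperature is a constant $T>0$.*

**ASSUMPTION 5.** *The sample sizes $L_k$, a deterministic sequence of positive integers, tend to infinity.*

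Put $D(x)=\sum_yR'(x,y)>0$, $R(x,y)=R'(x,y)/D(x)$, and $t^+=\max\{t,0\}$. Let $V_k(x)$ be the number of times $i\in\{0,\dots,k\}$ at which the walk $\{X_i\}$ below is at $x$.

**Algorithm 1**

**Step 0:** Choose $X_0\in\mathcal S$. Set $X_0^*=X_0$ and $k=0$.

**Step 1:** Draw a candidate $Z_k$ from the distribution $R(X_k,\cdot)$.

**Step 2:** For $s=X_k$ and $s=Z_k$, draw $L_k$ new independent copies of $H(s)$, and call their average $\hat f_k(s)$.

**Step 3:** With probability $\exp(-[\hat f_k(Z_k)-\hat f_k(X_k)]^+/T)$, set $X_{k+1}=Z_k$. Otherwise set $X_{k+1}=X_k$.

**Step 4:** Increase $k$ by one. Set $X_k^*=X_k$ if $V_k(X_k)/D(X_k)>V_k(X_{k-1}^*)/D(X_{k-1}^*)$, and $X_k^*=X_{k-1}^*$ if not. Return to Step 1.

**REMARK 1.** Only one count changes per iteration, so by induction $X_k^*$ maximizes $V_k(x)/D(x)$. The two samples in Step 2 may depend on each other, as with common random numbers. Their joint law given the past depends only on $(k,X_k,Z_k)$.

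Given everything generated before iteration $k$, a walk at $x$ moves to $y\ne x$ with probability

$$P_k(x,y)=R(x,y)\,E\big[\exp(-[\hat f_k(y)-\hat f_k(x)]^+/T)\big], \tag{2}$$

which is read as zero if $y\notin N(x)$. With exact function values this probability would be

$$P(x,y)=R(x,y)\exp(-[f(y)-f(x)]^+/T). \tag{3}$$

For $x\neq y$, let $J_k(x,y)$ be the number of $i\in\{0,\dots,k\}$ with $X_i=x$ and $X_{i+1}=y$. Define

$$M_k(x,y)=J_k(x,y)-\sum_{i=0}^kI_{\{X_i=x\}}P_i(x,y),\qquad e_k=\sum_{x\ne y}\big|J_k(x,y)-V_k(x)P(x,y)\big|.$$

The next lemma contains all the probability that we need. It is standard (compare Wang and Yang 2016, Corollary 2), and we prove it by Rajchman's method of passing to squares (see Chung 1974, §5.1).

**LEMMA 1.** *Under Assumptions 1 through 4, $M_k(x,y)=o(k)$ almost surely for all $x\ne y$. If Assumption 5 also holds, then $e_k=o(k)$ almost surely.*

**PROOF.** Fix $x\neq y$. The variable $M_k=M_k(x,y)$ is the sum over $i\le k$ of the terms $I_{\{X_i=x\}}(I_{\{X_{i+1}=y\}}-P_i(x,y))$. These lie in $[-1,1]$ and have conditional mean zero given the past. They are therefore orthogonal, and $E[M_k^2]\le k+1$. Hence $\sum_{j\geq1}(M_{j^2}/j^2)^2$ has finite mean, so $M_{j^2}/j^2\to0$ almost surely. Since $|M_k-M_{j^2}|\le2j$ for $j^2\le k<(j+1)^2$, we get $M_k=o(k)$.

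Under Assumption 5 the estimates in (2) converge in probability to $f(x)$ and $f(y)$. The function being averaged is bounded and continuous, so $P_i(x,y)\to P(x,y)$. Therefore, almost surely,

$$e_k\le\sum_{x\ne y}\Big(|M_k(x,y)|+\sum_{i=0}^k|P_i(x,y)-P(x,y)|\Big)=o(k).\quad\square \tag{4}$$

We can now prove Theorem 4 of Alrefaei and Andradóttir (1999).

**THEOREM 2.** *Under Assumptions 1 through 5, with probability one, Algorithm 1 has $X_k^*\in\mathcal S^*$ for all sufficiently large $k$.*

**PROOF.** Fix a sample path and a time $k$, and put

$$u(x)=e^{f(x)/T}\,\frac{V_k(x)}{D(x)},\qquad c(x,y)=R'(x,y)\,e^{-\max\{f(x),f(y)\}/T}.$$

Then $c$ is symmetric, and (3) gives $V_k(x)P(x,y)=c(x,y)u(x)$. Let $c_0>0$ be the least value of $c$ on a pair of neighbors.

Let $a,b$ be neighbors with $u(a)>u(b)$, and let $B=\{x:u(x)\ge u(a)\}$. Exits from $B$ and entries into $B$ alternate, so

$$\sum_{x\in B,\;y\notin B}\big[J_k(x,y)-J_k(y,x)\big]\le1 .$$

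Replacing each count $J_k(x,y)$ by $c(x,y)u(x)$ changes the left side by at most $e_k$. Thus

$$\sum_{x\in B,\;y\notin B}c(x,y)\big[u(x)-u(y)\big]\le1+e_k. \tag{5}$$

By the choice of $B$, every term in (5) is nonnegative, and $(a,b)$ indexes one of them. So $u$ drops by at most $(1+e_k)/c_0$ from any state to a neighbor. Any two states are joined by fewer than $n$ such steps, and therefore

$$u(a)-u(b)\le n(1+e_k)/c_0\qquad\text{for all }a,b\in\mathcal S. \tag{6}$$

Now take $a=X_k^*$ and $b\in\mathcal S^*$, and let $m=V_k(a)/D(a)$. By Remark 1, $V_k(x)\le mD(x)$ for all $x$. Summing over $x$ gives $m\ge(k+1)/\sum_xD(x)$, and taking $x=b$ gives $u(a)-u(b)\ge m\,(e^{f(a)/T}-e^{f^*/T})$. With $K=n\sum_xD(x)/c_0$, inequality (6) yields

$$0\le e^{f(X_k^*)/T}-e^{f^*/T}\le K\,\frac{1+e_k}{k+1}. \tag{7}$$

By Lemma 1 the right side tends to zero almost surely. The middle expression takes only finitely many values, so it is eventually zero. □

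**REMARK 2.** We used nothing about the form of the estimates. The proof applies to any freshly generated estimates that converge in probability to the true values, and in particular to exact values.

**REMARK 3.** In electrical language, $c$ is a conductance and $u$ a voltage. The step from (5) to (6) is a quantitative form of the maximum principle for such networks (see Doyle and Snell 1984).

Inequality (7) holds on every path and does not use Assumption 5. It therefore also gives a rate of convergence, and it shows that the sample sizes may stay bounded.

**COROLLARY 3.** *Under Assumptions 1 through 4, there are constants $\bar L$ and $\gamma>0$, depending on $R'$, $T$, and the laws of the $H(x)$, with the following property. If $L_k\ge\bar L$ for all large $k$, then Algorithm 1 satisfies $P\{X_k^*\notin\mathcal S^*\}\le e^{-\gamma k}$ for all large $k$, and the conclusion of Theorem 2 holds.*

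**PROOF.** By (7), there is $\delta>0$ such that $X_k^*\notin\mathcal S^*$ forces $1+e_k\ge\delta(k+1)$. Sample means converge in $L^1$, and $t\mapsto e^{-t^+/T}$ is Lipschitz. We can therefore choose $\bar L$ so that $L_i\ge\bar L$ implies $\sum_{x\ne y}|P_i(x,y)-P(x,y)|\le\delta/3$. For large $k$, the inequality in (4) then shows that $X_k^*\notin\mathcal S^*$ forces $|M_k(x,y)|\ge\delta(k+1)/(2n^2)$ for some pair $x\ne y$.

By the inequality of Azuma (1967), a sum of $r$ martingale differences in $[-1,1]$ has absolute value at least $t>0$ with probability at most $2e^{-t^2/(2r)}$. Hence, for large $k$,

$$P\{X_k^*\notin\mathcal S^*\}\le2n^2\exp\big(-\delta^2(k+1)/(8n^4)\big).$$

Take any positive $\gamma<\delta^2/(8n^4)$ and apply the Borel–Cantelli lemma. □

## 3. Reporting the Best Sample Average

The second algorithm of Alrefaei and Andradóttir (1999) uses the same walk with a different reporting rule, which is due to Andradóttir (1999). Let $C_k(x)$ be the number of observations of $H(x)$ drawn in iterations $0,\dots,k-1$, and let $A_k(x)$ be their sum.

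**Algorithm 2**

**Steps 0–3:** As in Algorithm 1.

**Step 4:** Increase $k$ by one. Let $X_k^*$ be any minimizer of $A_k(x)/C_k(x)$, where $0/0=+\infty$. Return to Step 1.

Their Theorem 5 assumes that $L_k$ has a finite or infinite limit. We keep their plan of showing that every state is sampled infinitely often, and their use of Jensen's inequality. Lemma 1 takes the place of the ergodic theorem, and no limit is needed.

**THEOREM 4.** *Under Assumptions 1 through 4, for any deterministic sequence $\{L_k\}$ of positive integers, with probability one, Algorithm 2 has $X_k^*\in\mathcal S^*$ for all sufficiently large $k$.*

**PROOF.** By Jensen's inequality, $P_i(x,y)\ge R(x,y)\exp(-(E|H(x)|+E|H(y)|)/T)$. So there is $p\in(0,1]$ with $P_i(x,y)\ge p$ for all $i$ and all neighbors $x,y$. For such pairs, Lemma 1 gives, almost surely,

$$V_k(y)\ge J_k(x,y)-1\ge pV_k(x)-o(k).$$

At time $k$ some state has at least $k/n$ visits. Following a path from that state gives $V_k(y)\ge p^nk/n-o(k)$ for every $y$. Hence $C_{k+1}(y)\ge V_k(y)\to\infty$.

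List the observations of $H(y)$ in the order drawn, as $W_1,W_2,\dots$. They are independent copies of $H(y)$, by the optional skipping argument of Doob (1936). Indeed, the event that $W_r$ is the $j$th observation of $H(y)$ in iteration $k$ is determined before Step 2 of that iteration. Given this event and $W_1,\dots,W_{r-1}$, the variable $W_r$ thus has the law of $H(y)$, and these events partition the sample space up to a null set.

The strong law of large numbers now gives $A_k(y)/C_k(y)\to f(y)$ almost surely for each $y$. Since $\mathcal S$ is finite, the result follows. □

## 4. Estimates from Transient and Steady-State Simulation

In transient simulation, $H(x)$ is the output of one replication, so §§2 and 3 apply as they stand. In steady-state simulation, each design has an output process $H_1(x),H_2(x),\dots$, and the objective function is defined by

$$\lim_{l\to\infty}\frac1l\sum_{i=1}^lH_i(x)=f(x)\in\mathbb R\quad\text{almost surely.} \tag{8}$$

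Each estimate $\hat f_k(x)$ is now the average of the first $L_k$ outputs of a new, independent run.

**COROLLARY 5.** *If Assumptions 1 through 5 and (8) hold, then the conclusion of Theorem 2 holds for Algorithm 1 with these estimates.*

**PROOF.** By (8) and Assumption 5, $\hat f_k(x)\to f(x)$ in probability. Apply Remark 2. □

Theorem 6 of Alrefaei and Andradóttir (1999) asserts this for both algorithms. For Algorithm 2 the assertion is false without a further hypothesis, even when the outputs are bounded.

**EXAMPLE 1.** Let $\mathcal S=\{1,2\}$, with the two states neighbors, so that both are simulated in every iteration. Let $L_k=2^k$ and $H_i(1)=0$ for all $i$. Let $H_i(2)=-1$ for $i\le\tau$ and $H_i(2)=1$ for $i>\tau$, where $\tau$ is a finite random integer with $P\{\tau\ge2^k\}=1/(k+1)$ for $k\geq0$. Then (8) holds with $f(1)=0$ and $f(2)=1$.

The runs use independent copies $\tau_k$ of $\tau$. By the second Borel–Cantelli lemma, almost surely $\tau_k\ge2^k$ for infinitely many $k$. For each such $k$,

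$$A_{k+1}(2)\le(2^k-1)-2^k<0=A_{k+1}(1).$$

Thus Algorithm 2 reports the suboptimal state infinitely often, almost surely.

**REMARK 4.** The assertion for Algorithm 2 becomes true if one also assumes that $\sum_kP\{|\hat f_k(x)-f(x)|>\epsilon\}<\infty$ for all $x$ and all $\epsilon>0$. Since $P_i(x,y)\to P(x,y)>0$ for neighbors, the first paragraph of the proof of Theorem 4 applies after finitely many iterations are discarded. It gives $C_k(x)\to\infty$. By the Borel–Cantelli lemma, the estimates drawn at $x$ converge almost surely to $f(x)$. So does their weighted average $A_k(x)/C_k(x)$.

## 5. Conclusion

On a finite connected graph with symmetric proposal weights, the convergence theorem for constant-temperature annealing follows from two facts. Jump counts stay within $o(k)$ of the values predicted by the visit counts, and the net number of crossings of any cut is at most one. Applying both facts to a level set of the rescaled visit counts gives the pathwise bound (7), and with it almost sure convergence and an exponential error bound.

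We have not optimized the constants in Corollary 3, and the threshold $\bar L$ depends on the unknown objective function. Sharp rates, and a rule for choosing a fixed sample size from the data, are not addressed here.
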